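# Binary Decisions Are Complete for Contextual Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual stochastic optimization, a nonlinear objective is usually taken to require an estimate of the conditional distribution of the uncertain parameter. We show that, statistically, it requires only the ability to make yes-or-no decisions. Fix any family of data distributions. Suppose that every binary decision with bounded, context-dependent payoffs can be learned to regret $\varepsilon$ from $\Lambda\varepsilon^{-\alpha}$ samples, where $\alpha\ge2$. Then every convex Lipschitz problem can be learned from $\Lambda\varepsilon^{-\alpha}\,\mathrm{polylog}(1/\varepsilon)$ samples, whatever the dimension of the decision and the support of the parameter. Binary decisions are a special case, so this is optimal up to logarithms. The proof is a black-box reduction that audits its own prediction errors and discards the work they have damaged. It yields nearly optimal guarantees for linear, tree and gated-mixture models of the conditional distribution, without finite support. For a correctly specified linear model with $p$ features, our method reaches any fixed accuracy with $O(p)$ samples, while every estimate-then-optimize method can require $e^{\Omega(p)}$.

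## 1. Introduction

A decision maker sees a context $x$, chooses a decision $w$, and pays a cost that depends on an uncertain parameter $\xi$. Contextual stochastic optimization (CSO) asks how to make this choice from past observations of $(x,\xi)$. When the cost is linear in $\xi$, the conditional mean is enough. Otherwise one usually estimates the conditional distribution. This can be done without regard to the cost, as in estimate-then-optimize (ETO), or with the cost in view.

Qi, Grigas and Shen (2021) developed the second option as integrated conditional estimation-optimization (ICEO). They assume that $\xi$ takes $K$ values, and they fit a hypothesis $f:\mathcal X\to\Delta_K$ by minimizing the empirical cost of a regularized optimization oracle. Their generalization bound has leading term of order $L_c^2\mathfrak R_n(\mathcal H)/\rho$. Here $L_c$ is the Lipschitz constant of the vector of scenario costs, $\mathfrak R_n(\mathcal H)$ is a multivariate Rademacher complexity, and $\rho$ is the regularization weight.

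The factor $L_c^2$ can grow linearly in $K$, and they leave infinite support open. Balanced against a regularization bias of order $\rho$, the bound gives the rate $n^{-1/4}$ when $\mathfrak R_n(\mathcal H)\asymp n^{-1/2}$. The training problem is also non-convex.

Behind these difficulties is a more basic question. **How much more data does a nonlinear, high-dimensional decision need than the simplest decision of all?** We show that in the minimax sense it needs essentially no more. Our results are the following.

1. **A reduction.** Any learner for binary decisions can be turned into a learner for all convex Lipschitz problems (Theorem 1). The guarantee holds for each data distribution separately. It involves neither the decision dimension nor the support of $\xi$.

2. **Completeness.** For every statistical model, the sample complexity of convex CSO is controlled by that of binary decisions (Theorem 2). The two have the same exponent under a mild nondegeneracy condition. The binary payoffs must be allowed to depend on the context (Proposition 1).

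3. **Arbitrary support.** Suppose the conditional distribution is linear in $r$ features, with the feature map unknown in a finite class $\Psi$. Then $\tilde O((r+\ln|\Psi|)/\varepsilon^2)$ samples suffice (Corollary 1). The conditional distribution itself need not be estimable in total variation.

4. **Integration can help exponentially under correct specification.** On the linear class of Qi, Grigas and Shen, every ETO method can need exponentially many samples in the number of features (Theorem 3). An integrated estimator with values in the same class, used with the same oracle, needs only linearly many (Proposition 3).

We measure regret against the full-information optimum, so we do not subsume best-in-class guarantees under misspecification. The equivalence concerns worst cases over costs and does not cover rates faster than $n^{-1/2}$. Our constants and logarithmic factors are large.

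Section 2 gives the setting and the algorithm, and Section 3 gives the guarantees. Section 4 treats computation, and Section 5 makes the comparison with ETO. All proofs are in the appendices.

### 1.1. Relevant Literature

One line of work studies particular estimators for nonlinear CSO. Bertsimas and Kallus (2020) reweight past observations, Bertsimas and Koduri (2022) use kernel methods, and Cao, Hu and Hu (2025) use kernel-based stochastic approximation. Hong, Huang and Li (2026) consider the same class of convex, context-dependent costs as we do. Under smoothness assumptions they compare learning the objective with learning the distribution, and they prove a lower bound for nonnegative covariate-based weights. These results concern specific models or methods. Our reduction applies to every model.

A second line compares integrated and two-stage learning, following Elmachtoub and Grigas (2022). Under correct specification, Hu, Kallus and Mao (2022) show that plug-in methods can converge faster for linear costs. Elmachtoub et al. (2023) prove asymptotic stochastic dominance of ETO in fixed dimension. Theorem 3 shows that the opposite can happen at finite sample sizes when the support is large.

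A third line reduces learning problems to binary classification. Examples are probability estimation (Langford and Zadrozny 2005), quantile regression (Langford, Oliveira and Zadrozny 2006) and choice among finitely many actions (Beygelzimer, Langford and Ravikumar 2009). Fitting gradients as functions of the context goes back to gradient boosting (Friedman 2001).

The closest work is that of Feldman, Guzmán and Vempala (2017). Without contexts, they solve stochastic convex programs by scalar statistical queries of dimension-free tolerance. Our vector prediction step adapts their use of truncated random projections. Their method has order $\varepsilon^{-2}$ adaptive rounds, so using fresh data in each round turns a sample size $\varepsilon^{-\alpha}$ into $\varepsilon^{-\alpha-2}$.

Multilevel methods mix many cheap gradient estimates with a few accurate ones (Giles 2008; Hu, Chen and He 2021; Asi et al. 2021; Paing and Jacot 2026). We borrow their geometric allocation of effort. Their analyses use uniform or second-moment error bounds. A binary learner supplies only a first-moment bound, averaged over contexts, and each call may fail badly on a different set of contexts. Bounding the second moment by the first in the standard analysis gives $\varepsilon^{-\alpha-1}$. The audited recursion below, which we believe is new, removes the remaining factor. It is related in spirit to the accuracy certificates of Nemirovski, Onn and Rothblum (2010).

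## 2. Contextual Stochastic Optimization and the Reduction Approach

Let $(x,\xi)\sim\mathcal D$ take values in standard Borel spaces $\mathcal X$ and $\Xi$. Write $f^*(x)$ for the conditional distribution of $\xi$. For a bounded function $Q$, put
$$\bar Q(x)=\int Q(x,\xi)\,f^*(x)(d\xi).$$
Vector norms are Euclidean.

A **convex problem** has a compact convex feasible set $S\subset\mathbb R^d$, contained in a ball of radius $D$, and a bounded cost $c(w,x,\xi)$. The cost is convex in $w$ and has a given subgradient $g(w,x,\xi)$ of norm at most $L$. The problem is *normalized* if $L=D=1$ and the ball is centered at the origin. For a policy $\pi:\mathcal X\to S$, define
$$\operatorname{Reg}(\pi)=\mathbb E_x\Big[\bar c(\pi(x),x)-\min_{w\in S}\bar c(w,x)\Big].$$
Costs that do not depend on $x$ are a special case. Conversely, once the support is unrestricted, dependence on $x$ can be absorbed by appending $x$ to $\xi$.

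A **binary problem** has $S=[-1,1]$ and cost $-w\,h(x,\xi)$, for a payoff $h:\mathcal X\times\Xi\to[-1,1]$. Randomized rounding preserves expected regret, so we take its policies to have values $\pm1$. Then
$$\operatorname{Reg}(\pi)=2\,\mathbb E_x\big[\,|\bar h(x)|\,\mathbf 1\{\pi(x)\bar h(x)<0\}\big].\tag{1}$$

A **learner** receives a problem and an i.i.d. sample of pairs $(x_i,\xi_i)$, and returns a possibly random policy. We assume that all objects are measurable, and that a learner's output depends measurably on any measurable parametrization of its input. For a binary learner $\mathcal B$, let
$$\beta_m=\sup_h\ \mathbb E\big[\text{regret of }\mathcal B\text{ on payoff }h\text{ with }m\text{ samples from }\mathcal D\big].$$

### 2.1. Reduction Approach

Fix a normalized problem, a binary learner $\mathcal B$, a depth $\ell\ge1$ and batch sizes $m_1,\dots,m_\ell\ge1$. The method has three ingredients.

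**Vector prediction from binary decisions.** The routine $\mathrm{Predict}(Q,M,m)$ estimates $\bar Q$ for a function $Q:\mathcal X\times\Xi\to\mathbb R^N$ with $\|Q\|\le M$. It uses $\ell$ fresh blocks of $m$ samples. We describe the case $M=1$; the general case follows by scaling.

Take a list of $O(N^2)$ vectors in $\{\pm1\}^N$ such that a uniformly chosen member has unbiased, four-wise independent coordinates (Alon, Babai and Itai 1986). Multiply all members coordinatewise by one uniformly random sign vector, and call the resulting list $\Sigma$. Put $\lambda=\sqrt{2\ell}$. For $\sigma\in\Sigma$, let $h_\sigma$ be $\langle\sigma,Q\rangle/\lambda$ clipped to $[-1,1]$.

For each $\sigma$, run a bisection at all contexts at once, starting from $\tau^\sigma_0\equiv0$. At step $t=1,\dots,\ell$, run $\mathcal B$ on block $t$ with payoff $(h_\sigma(x,\xi)-\tau^\sigma_{t-1}(x))/2$. If it returns $\pi_t^\sigma$, set $\tau^\sigma_t=\tau^\sigma_{t-1}+2^{-t}\pi^\sigma_t$. The output is the least-norm solution of
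$$\hat Q(x)\in\arg\min_{\|u\|\le1}\ \sum_{\sigma\in\Sigma}\big|\lambda\tau_\ell^\sigma(x)-\langle\sigma,u\rangle\big|.\tag{2}$$

**Cuts.** Let $\mathcal C=\{t(u,1):t\ge0,\ u\in S\}$, a closed convex cone in $\mathbb R^{d+1}$. Write the projection of $y\in\mathbb R^{d+1}$ onto $\mathcal C$ as $t(w_y,1)$, where $w_y$ is a fixed point of $S$ if $t=0$. Let $\nu_y$ be the unit vector along $y-t(w_y,1)$, or zero if this difference vanishes. The *cut* at $y$ is
$$A_y(x,\xi)=\frac{(-g,\langle g,w_y\rangle)}{2\sqrt2}-\frac{\nu_y}2,\qquad g=g(w_y,x,\xi).$$
If a list of cuts has a small average conditional mean, then the average of the decisions $w_y$ is nearly optimal (Lemma 2). This construction combines the conic lifting of Abernethy, Bartlett and Hazan (2011) with the constraint-removal device of Cutkosky and Orabona (2018).

**Audited recursion.** Put $\theta=1/\ell$. For a *scale* $s\in\{1,2,4,\dots,2^\ell\}$, define thresholds
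$$T_0=1,\qquad T_k=(1+\theta)(T_{k-1}+s).$$
The procedure $\mathrm{Node}_k(y)$ takes a function $y:\mathcal X\to\mathbb R^{d+1}$ and returns a triple $(I,A,Z)$. Here $I(x)$ is a list of at most $2^k$ vectors, and $A(x,\xi)$ is the sum of their cuts. The vector-valued function $Z(x,\xi)$, called the *ledger*, records the prediction residuals that arose in building the list.

At height zero, return the one-element list $(y(x))$, its cut, and $Z\equiv1$. At height $k\ge1$, proceed as follows.

1. Compute $(I_1,A_1,Z_1)=\mathrm{Node}_{k-1}(y)$.
2. Compute $\hat A_1=\mathrm{Predict}(A_1,2^{k-1},m_k)$.
3. Compute $(I_2,A_2,Z_2)=\mathrm{Node}_{k-1}\big((y+\hat A_1)/(1+\theta)\big)$.
4. Form the concatenated vector
$$Z=\Big(Z_1,\ \sqrt{1+\theta}\,Z_2,\ (A_1-\hat A_1)/\sqrt\theta\Big),$$
and compute $\hat Z=\mathrm{Predict}(Z,2^{k+1}\sqrt\ell,m_k)$.
5. *(Audit.)* At contexts with $\|\hat Z(x)\|\le2^{k/2}T_k$, return the concatenation of $I_1$ and $I_2$, together with $A_1+A_2$ and $Z$. At all other contexts, return the empty list, $A=0$ and $Z=0$.

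Lemma 3 verifies the norm bounds passed to Predict. The order of the calls does not depend on the context. A run of $\mathrm{Node}_\ell(0)$ therefore uses exactly
$$n=2\ell\sum_{k=1}^\ell2^{\ell-k}m_k\tag{3}$$
samples.

Perform one run for each scale, reusing the same $n$ samples across scales. At context $x$, select the smallest scale whose final list has $|I(x)|\ge2^{\ell-1}$, and set
$$\hat\pi(x)=\frac1{|I(x)|}\sum_{y\in I(x)}w_y .$$
If no scale qualifies, return a fixed point of $S$.

### 2.2. Motivating Examples

**Example 1 (Costs).** Consider a multi-item newsvendor with total capacity $D$, holding costs $h_j$ and stockout costs $b_j$. This is a convex problem with $L^2=\sum_j\max\{h_j,b_j\}^2$, for any bounded demand distribution. Mean-variance portfolio problems with bounded returns and flow problems with convex Lipschitz costs are also covered.

**Example 2 (Feature models).** Let $\Psi$ be a finite class of maps $\psi:\mathcal X\to\mathbb R^r$. The model $\mathcal M_\Psi$ consists of all $\mathcal D$ for which
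$$f^*(x)=\sum_{j=1}^r\psi_j(x)\,\mu_j$$
for some $\psi\in\Psi$ and some finite signed measures $\mu_j$ on $\Xi$. The context distribution is arbitrary.

- The single map $\psi(x)=(1,x)$ gives the linear class of Qi, Grigas and Shen, now with any support.
- Leaf indicators give decision trees with an arbitrary distribution at each leaf. With $r$ leaves and $p$ binary features, $|\Psi|\le(4p)^r$.
- Softmax networks with finite-precision weights give gated mixtures with arbitrary components.

## 3. Performance Guarantees

### 3.1. Finite Sample Guarantee for the Reduction

**Theorem 1 (Reduction to Binary Decisions).** *There is a universal constant $C$ with the following property. For every binary learner, every convex problem and every distribution $\mathcal D$, the policy $\hat\pi$ computed from the $n$ samples in (3) satisfies*
$$\mathbb E\operatorname{Reg}(\hat\pi)\ \le\ C\,LD\,\ell^5\,2^{-\ell/2}\max\Big\{1,\ \max_{1\le k\le\ell}2^{k/2}\beta_{m_k}\Big\}.$$

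The proof is in Appendix A. Its starting point is that every node satisfies
$$\|y+\bar A\|^2\le\|y\|^2+\|\bar Z\|^2,$$
however inaccurate the predictions are. When errors have their typical size, $\|\bar Z\|$ grows roughly like $2^{k/2}$, as in the analysis of the perceptron.

Rare large errors would dominate this sum of squares. However, $\bar Z$ is itself a conditional mean, so one more dimension-free prediction checks a whole subtree. A failed audit only shortens the list, and Markov's inequality limits the loss. The resulting regret bound is linear in the prediction errors, so first moments suffice.

**Remark 1.** The choice $m_k=2^k$ needs no knowledge of the learner's rate. Suppose that, on the actual distribution, $\beta_m\le a_0+a_1m^{-\gamma}$ with $a_1\ge1$ and $0<\gamma\le1/2$. Then $n=2\ell^22^\ell$ samples give regret at most $CLD\ell^5(a_0+a_12^{-\gamma\ell})$. An approximation error $a_0$ is thus amplified only logarithmically.

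### 3.2. Minimax Equivalence

A *model* $\mathcal M$ is any family of distributions on $\mathcal X\times\Xi$. Let $n_{\rm cvx}(\varepsilon)$ be the least positive sample size at which some learner has expected regret at most $\varepsilon$ for every $\mathcal D\in\mathcal M$ and every normalized convex problem, in every dimension. Define $n_{\rm bin}(\varepsilon)$ in the same way for binary problems.

Call $\mathcal M$ *nondegenerate* if it contains all mixtures of some two distinct distributions that share a context marginal.

**Theorem 2 (Completeness of Binary Decisions).** *For every model $\mathcal M$ the following hold.*

*(i) We have $n_{\rm bin}(\varepsilon)\le n_{\rm cvx}(\varepsilon)$, and for every $\ell\ge1$,*
$$n_{\rm cvx}\big(C\ell^52^{-\ell/2}\big)\ \le\ 2\ell\sum_{k=1}^\ell2^{\ell-k}\,n_{\rm bin}\big(2^{-k/2}\big).$$
*In particular, one of the two functions is finite for all $\varepsilon>0$ if and only if the other is.*

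*(ii) Suppose $n_{\rm bin}(\varepsilon)\le\Lambda\varepsilon^{-\alpha}$ for all $\varepsilon\in(0,1]$, where $\alpha\ge2$. Then, with $C_\alpha$ depending only on $\alpha$,*
$$n_{\rm cvx}(\varepsilon)\le C_\alpha\,\Lambda\,\varepsilon^{-\alpha}\ln^{5\alpha+2}(2/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1].$$

*(iii) If $\mathcal M$ is nondegenerate, then*
$$\limsup_{\varepsilon\downarrow0}\frac{\ln n_{\rm cvx}(\varepsilon)}{\ln(1/\varepsilon)}=\limsup_{\varepsilon\downarrow0}\frac{\ln n_{\rm bin}(\varepsilon)}{\ln(1/\varepsilon)}\ \ge\ 2 .$$

Part (ii) preserves the complexity $\Lambda$ of the model without even a logarithmic loss in $\Lambda$. To obtain a guarantee for a new model, it is enough to solve its binary problems. For Example 2, least squares and validation do this.

**Corollary 1 (Feature Models).** *For $\mathcal M_\Psi$, a universal constant $C'$ and all $\varepsilon\in(0,1]$,*
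$$n_{\rm cvx}(\varepsilon)\le C'\,\frac{r+\ln|\Psi|}{\varepsilon^2}\,\ln^{12}(2/\varepsilon).$$

In general only the logarithm can be improved. With $r$ contexts and indicator features, the model contains binary classification on $r$ points, which needs $\Omega(r/\varepsilon^2)$ samples (Devroye and Lugosi 1995). The standard hard instances use only two conditional distributions, so they also show that the term $\ln|\Psi|$ is needed. By contrast, $f^*$ cannot be estimated in total variation even when $\psi\equiv1$ and $\Xi=[0,1]$ (Devroye and Györfi 1990).

One might hope to use only payoffs of the form $h(\xi)$, such as the cost of a fixed decision. This fails even when the convex cost does not depend on the context.

**Proposition 1 (Context-Dependent Payoffs Are Necessary).** *For each $N\ge2$ there is a model with the following two properties.*

*(i) For every payoff $h(\xi)$, some policy that uses no data has regret at most $2/\sqrt N$ throughout the model.*

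*(ii) For one convex cost $c(w,\xi)$ with $L\le3$ and $D=\sqrt2$, every learner with $n\le N^2/2$ samples has worst-case expected regret at least $1/8$.*

A nonlinear cost can therefore use one part of the decision to select, separately for each context, which feature of $\xi$ matters. Theorem 2 shows that once binary payoffs have the same freedom, no further statistical difficulty remains.

## 4. Computational Methods

**Oracle complexity.** The reduction solves no non-convex problem of its own.

**Proposition 2.** *Training makes $O(d^2n^2)$ calls to $\mathcal B$. Evaluating $\hat\pi$ at a context requires one evaluation of each policy returned by $\mathcal B$, $O(n)$ projections onto $\mathcal C$, $O(n)$ convex problems of the form (2), and polynomially many further operations.*

The binary learner used for Corollary 1 evaluates payoffs only at pairs $(x,\xi_i)$, where $x$ is a training context or the query. One can store the state of the recursion at these $n+1$ contexts. The whole method then uses a number of operations, subgradient evaluations and convex subproblems that is polynomial in $n$, $d$, $r$ and $|\Psi|$.

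**Returning a conditional distribution.** ICEO returns a hypothesis, whereas our method returns a policy. For a convex, correctly specified class, a convex program converts the policy into a hypothesis.

Let $\Xi=\{z_1,\dots,z_K\}$ and let the problem be normalized. Define $c^\rho(w,x)\in\mathbb R^K$ and the regularized oracle by
$$c_k^\rho(w,x)=c(w,x,z_k)+\tfrac\rho2\|w\|^2,\qquad w_\rho(q,x)=\arg\min_{w\in S}\langle q,c^\rho(w,x)\rangle .$$

**Proposition 3.** *Let $\mathcal H$ be a convex class of maps $\mathcal X\to\Delta_K$ that is compact in the sup-norm and contains $f^*$. For any policy $\pi$ and any $\rho>0$, let $\hat f$ minimize over $\mathcal H$ the convex function*
$$\mathcal L(f)=\mathbb E_x\Big[\langle f(x),c^\rho(\pi(x),x)\rangle-\min_{w\in S}\langle f(x),c^\rho(w,x)\rangle\Big].$$
*Then the policy $x\mapsto w_\rho(\hat f(x),x)$ has regret at most $\operatorname{Reg}(\pi)+\rho/2$.*

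This step takes the context marginal as known and uses no outcomes. The bound has no factor $1/\rho$. The objective is a Fenchel–Young loss (Blondel, Martins and Niculae 2020), and the proof adapts the projection argument for proper scoring rules (Predd et al. 2009).

## 5. Comparison with Estimate-Then-Optimize

Let $\mathcal X=[-1,1]^p$, with contexts uniform on $\{\pm1\}^p$. Consider the linear class
$$\mathcal H_{\rm lin}=\{x\mapsto Bx+b:\ Bx+b\in\Delta_K\text{ for all }x\in\mathcal X\}.$$
An *ETO method* computes some $\hat f:\mathcal X\to\Delta_K$ from the sample without seeing the cost. It then minimizes the estimated expected cost plus $\rho\|w\|^2/2$, for any $\rho\ge0$. The estimate may be randomized and need not lie in $\mathcal H_{\rm lin}$. This covers maximum likelihood, Bayesian predictive distributions and all cost-independent nonnegative weighting schemes.

**Theorem 3 (Exponential Separation).** *Let $K$ be even and $n\le\min\{\sqrt{K/2},\ \tfrac12e^{p/128}\}$. For every ETO method there are $f^*\in\mathcal H_{\rm lin}$ and a binary payoff $h(\xi)$ on which its expected regret is at least $1/72$.*

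By Corollary 1, $O(p)$ samples give any fixed regret on this model, for every $K$ and every normalized convex cost. By Proposition 3, this is achieved by an element of $\mathcal H_{\rm lin}$ passed through the regularized oracle. The only advantage of that estimator over an ETO method is that it sees the cost. The separation needs large $K$, so it is consistent with the fixed-dimensional asymptotics of Elmachtoub et al. (2023).

## 6. Conclusion

Convex Lipschitz CSO and binary decision-making have the same minimax exponent in every nondegenerate model. Neither finite support nor an accurate estimate of the conditional distribution is needed. Insisting on a cost-independent estimate can be exponentially wasteful even under correct specification.

We have not determined which logarithmic factors are necessary, or what happens in degenerate models where binary decisions are learned faster than $n^{-1/2}$. A corresponding theory for best-in-class regret under misspecification also remains open.

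## Appendix A. Lemmas and Proofs for Section 3.1

Expectations are over the training data, the internal randomness and an independent test context $x$. After translation and scaling, the problem is normalized.

**Lemma 1 (Prediction).** *For fixed $Q$ with $\|Q\|\le M$, the output of $\mathrm{Predict}(Q,M,m)$ satisfies $\|\hat Q\|\le M$ and*
$$\mathbb E\|\hat Q(x)-\bar Q(x)\|\le10M\ell^{3/2}(\beta_m+2^{-\ell}).$$

*Proof.* Take $M=1$. The norm bound is imposed in (2).

Condition on $\Sigma$, fix $\sigma$, and drop it from the notation. Let
$$e_t(x)=|\bar h(x)-\tau_{t-1}(x)|\;\mathbf 1\{\pi_t(x)(\bar h(x)-\tau_{t-1}(x))<0\}.$$
Since $|\tau_{t-1}|\le1$, the payoff at step $t$ lies in $[-1,1]$. It is determined before block $t$ is used. Hence (1) gives $\mathbb Ee_t\le\beta_m$.

If the indicator equals one, then $|\bar h-\tau_t|=e_t+2^{-t}$. Otherwise
$$|\bar h-\tau_t|=\big||\bar h-\tau_{t-1}|-2^{-t}\big|\le\max\{2^{-t},\,|\bar h-\tau_{t-1}|-2^{-t}\}.$$
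Induction from $|\bar h-\tau_0|\le1$ gives $|\bar h-\tau_t|\le2^{-t}+\sum_{j\le t}e_j$. Therefore
$$\mathbb E|\bar h_\sigma-\tau_\ell^\sigma|\le2^{-\ell}+\ell\beta_m .$$

Now remove the conditioning. Each member of $\Sigma$ is uniform on the cube and independent of the test pair $(x,\xi)$. Hoeffding's inequality bounds the clipping error:
$$\mathbb E|\lambda\bar h_\sigma-\langle\sigma,\bar Q\rangle|\le\mathbb E(|\langle\sigma,Q\rangle|-\lambda)_+\le\int_\lambda^\infty2e^{-t^2/2}dt\le\frac{2e^{-\ell}}\lambda\le\sqrt2\,2^{-\ell}.$$
Thus the average residual $\varrho=|\Sigma|^{-1}\sum_\sigma|\lambda\tau_\ell^\sigma-\langle\sigma,\bar Q\rangle|$ satisfies
$$\mathbb E\varrho\le2\sqrt2\,\ell^{3/2}(\beta_m+2^{-\ell}).$$

The point $\bar Q(x)$ is feasible in (2). By the triangle inequality, the average of $|\langle\sigma,\hat Q-\bar Q\rangle|$ over $\Sigma$ is at most $2\varrho$.

Every realization of $\Sigma$ is four-wise independent. So for every $u$, the variable $\langle\sigma,u\rangle$ has second moment $\|u\|^2$ and fourth moment at most $3\|u\|^4$ over $\Sigma$. By Hölder's inequality, its first absolute moment is at least $\|u\|/\sqrt3$. Hence $\|\hat Q-\bar Q\|\le2\sqrt3\,\varrho$. Finally, $4\sqrt6<10$. ∎

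**Lemma 2 (Cuts).** *Every cut satisfies $\|A_y\|\le1$ and $\langle y,A_y\rangle\le0$. Let $I$ be a nonempty list, $A=\sum_{y\in I}A_y$ and $\hat w=|I|^{-1}\sum_{y\in I}w_y$. Then*
$$\bar c(\hat w,x)-\min_{u\in S}\bar c(u,x)\le4\|\bar A(x)\|/|I|.$$

*Proof.* The vector $G=(-g,\langle g,w_y\rangle)$ has norm at most $\sqrt2$, so $\|A_y\|\le1$.

Write $y=t(w_y,1)+z$. By the characterization of projection onto a cone, $z$ is orthogonal to $t(w_y,1)$ and has nonpositive inner product with every point of $\mathcal C$. Also $G$ is orthogonal to $(w_y,1)$. Therefore
$$\langle y,A_y\rangle=\frac{\langle z,G\rangle}{2\sqrt2}-\frac{\|z\|}2\le0 .$$

For $u\in S$ we have $\langle(u,1),\nu_y\rangle\le0$, and so
$$2\sqrt2\,\langle(u,1),A_y\rangle\ge\langle g,w_y-u\rangle\ge c(w_y,x,\xi)-c(u,x,\xi).$$
Integrate over $\xi$ and average over $I$. Convexity and $\|(u,1)\|\le\sqrt2$ give the last claim. ∎

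**Lemma 3 (Ledger).** *At height $k$, both before and after the audit, we have $\|A\|\le2^k$, $\|Z\|^2\le4^{k+1}\ell$, and at every context*
$$2\langle y,\bar A\rangle+\|\bar A\|^2\le\|\bar Z\|^2.\tag{4}$$

*Proof.* At height zero the claims follow from Lemma 2. They are trivial after a failed audit. It remains to prove the inductive step before the audit.

Clearly $\|A_1+A_2\|\le2^k$. Since $\theta\le1$ and $\|A_1-\hat A_1\|\le2^k$,
$$\|Z\|^2\le(2+\theta)4^k\ell+4^k\ell\le4^{k+1}\ell .$$

Put $e=\bar A_1-\hat A_1$. Expanding the square and using $2\langle e,\bar A_2\rangle\le\|e\|^2/\theta+\theta\|\bar A_2\|^2$ gives
$$\begin{aligned}
2\langle y,\bar A_1+\bar A_2\rangle+\|\bar A_1+\bar A_2\|^2\le{}&\Big[2\langle y,\bar A_1\rangle+\|\bar A_1\|^2\Big]\\
&+(1+\theta)\Big[2\Big\langle\frac{y+\hat A_1}{1+\theta},\bar A_2\Big\rangle+\|\bar A_2\|^2\Big]+\frac{\|e\|^2}\theta .
\end{aligned}$$
By induction, the right side is at most $\|\bar Z_1\|^2+(1+\theta)\|\bar Z_2\|^2+\|e\|^2/\theta=\|\bar Z\|^2$. ∎

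Fix a scale $s$ and a context $x$. For a node $v$ of height $k\ge1$, define the normalized errors of steps 2 and 4:
$$\eta_v=2^{-k/2}\sqrt\ell\,\|\hat A_1-\bar A_1\|,\qquad\zeta_v=2^{-k/2}\|\hat Z-\bar Z\|.$$
Here $Z$ is the ledger before the audit. Put $\zeta_v=0$ at the leaves. If $v$ has children $v_1$ and $v_2$, set
$$\delta_v=\eta_v+\zeta_v+\zeta_{v_1}+\zeta_{v_2},\qquad W_s=\sum_{k=1}^\ell2^{k-\ell}\sum_{v\text{ of height }k}\delta_v .$$

**Lemma 4 (Audits).** *The output of $\mathrm{Node}_\ell(0)$ at scale $s$ satisfies*
$$\|\bar A\|\le2^{\ell/2}(6\ell s+W_s),\qquad|I|\ge2^\ell(1-W_s/s).$$

*Proof.* The ledger $Z^{\rm out}_v$ returned by a node $v$ of height $k$ satisfies
$$2^{-k/2}\|\bar Z_v^{\rm out}\|\le T_k+\zeta_v.\tag{5}$$
This is immediate at a leaf and after a failed audit. After a passed audit it follows from the triangle inequality.

Unrolling the thresholds gives $T_\ell\le(1+\theta)^\ell(1+\ell s)\le6\ell s$. Also $\zeta_{\rm root}\le W_s$. The first claim now follows from (5) and from (4) with $y=0$.

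For the second claim, apply (5) to the children of a node $v$ of height $k\ge1$. Its ledger before the audit satisfies
$$\begin{aligned}
2^{-k}\|\bar Z\|^2&\le\tfrac12(T_{k-1}+\zeta_{v_1})^2+\tfrac{1+\theta}2(T_{k-1}+\zeta_{v_2})^2+\eta_v^2\\
&\le(1+\theta)\,(T_{k-1}+\zeta_{v_1}+\zeta_{v_2}+\eta_v)^2 .
\end{aligned}$$
Hence $2^{-k/2}\|\hat Z\|\le(1+\theta)(T_{k-1}+\delta_v)$, and $v$ passes its audit whenever $\delta_v\le s$.

A leaf is missing from the final list only if one of its ancestors fails. The number of missing leaves is therefore at most
$$\sum_{k=1}^\ell2^k\,\#\{v\text{ of height }k:\delta_v>s\}\le2^\ell W_s/s .\qquad∎$$

**Proof of Theorem 1.** Put $W=\sum_sW_s$. We first show that at every context
$$\bar c(\hat\pi(x),x)-\min_{w\in S}\bar c(w,x)\le200\,\ell\,2^{-\ell/2}(1+W).\tag{6}$$
The left side is at most $2$, so (6) holds if $2W>2^\ell$.

Otherwise, consider the smallest scale $s\ge2W$. It is at most $1+4W$, and by Lemma 4 its list has at least $2^{\ell-1}$ elements. The selected scale is therefore also at most $1+4W$. Lemmas 2 and 4, applied at the selected scale, bound the left side of (6) by
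$$8\cdot2^{-\ell/2}\big(6\ell(1+4W)+W\big).$$
This proves (6).

It remains to bound $\mathbb EW$. Let $\Gamma=\max\{1,\max_k2^{k/2}\beta_{m_k}\}$, so that $\beta_{m_k}+2^{-\ell}\le2\Gamma2^{-k/2}$.

Within one run, the input to each call of Predict is determined by earlier samples and earlier randomness. Lemma 1 therefore applies conditionally on that past. A call at height $k$ with bound $M$ has expected error at most $20M\ell^{3/2}\Gamma2^{-k/2}$. Substituting the two values of $M$ gives
$$\mathbb E\eta_v\le10\ell^2\Gamma,\qquad\mathbb E\zeta_v\le40\ell^2\Gamma,\qquad\mathbb E\delta_v\le130\ell^2\Gamma .$$

There are $2^{\ell-k}$ nodes of height $k$, so $\mathbb EW_s\le130\ell^3\Gamma$. There are at most $2\ell$ scales, so $\mathbb EW\le260\ell^4\Gamma$. No independence between scales is needed. Taking expectations in (6) proves the theorem with $C=6\cdot10^4$. ∎

## Appendix B. Proofs for Section 3.2

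**Proof of Theorem 2.** (i) Binary problems are normalized convex problems, which gives the first inequality. For the second, we may assume that the right side is finite. Take $m_k=n_{\rm bin}(2^{-k/2})$, and at this sample size use a learner that attains accuracy $2^{-k/2}$. If several heights share a sample size, use the most accurate learner for all of them. Then $2^{k/2}\beta_{m_k}\le1$ throughout $\mathcal M$, and Theorem 1 applies.

(ii) Take the smallest $\ell$ with $C\ell^52^{-\ell/2}\le\varepsilon$. Then $\ell=O(\ln(2/\varepsilon))$, and minimality gives $2^{\ell/2}\le\sqrt2\,C\ell^5/\varepsilon$. Since $\alpha\ge2$, each term of the sum in (i) is at most
$$\Lambda2^{\ell-k}2^{k\alpha/2}\le\Lambda2^{\ell\alpha/2}.$$
Thus $n_{\rm cvx}(\varepsilon)\le2\ell^2\Lambda(\sqrt2\,C\ell^5/\varepsilon)^\alpha$.

(iii) Let $\mathcal D_0$ be the midpoint of the two distributions in the definition of nondegeneracy. Their mixtures have the form $d\mathcal D_t=(1+th)\,d\mathcal D_0$ for $|t|\le1$, where
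$$|h|\le1,\qquad\mathbb E_0[h\mid x]=0,\qquad\kappa:=\mathbb E_0h^2>0 .$$
Use $h$ as the payoff. Under $\mathcal D_t$ its conditional mean is $t\,\mathbb E_0[h^2\mid x]$. For $t>0$, the regrets of any policy under $\mathcal D_t$ and $\mathcal D_{-t}$ therefore sum to $2t\kappa$.

Take $t=1/(2\sqrt n)$. Comparing both product laws with $\mathcal D_0^n$ through the $\chi^2$-divergence gives
$$\mathrm{TV}(\mathcal D_t^n,\mathcal D_{-t}^n)\le\sqrt{(1+t^2)^n-1}\le\sqrt{e^{1/4}-1}<3/5 .$$
Under one of the two laws, any learner has expected regret at least $t\kappa(1-\mathrm{TV})\ge\kappa/(5\sqrt n)$. So $n_{\rm bin}(\varepsilon)\ge\kappa^2/(25\varepsilon^2)$, and the binary exponent is at least $2$.

If that exponent is infinite, (i) gives the equality. If it is finite, the hypothesis of (ii) holds for every larger $\alpha$ with some $\Lambda$. The equality then follows from (i) and (ii). ∎

**Proof of Corollary 1.** We construct a binary learner for $m\ge2$ samples. Put $m'=\lfloor m/2\rfloor$. For each $\psi\in\Psi$ and each context $x$, let $\omega\in\mathbb R^{m'}$ be the least-norm solution of
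$$\sum_{i\le m'}\omega_i\psi(x_i)=\psi(x).$$
Let $\hat h_\psi(x)$ be $\sum_{i\le m'}\omega_ih(x,\xi_i)$, clipped to $[-1,1]$. If there is no solution, put $\hat h_\psi(x)=0$ and $\|\omega\|=\infty$.

Let $\psi$ be the true feature map, and condition on all contexts. When $\omega$ exists, the unclipped sum has variance at most $\|\omega\|^2$ and mean
$$\sum_i\omega_i\sum_j\psi_j(x_i)\int h(x,\xi)\,\mu_j(d\xi)=\bar h(x).$$
In all cases, the conditional mean squared error is at most
$$\min\{4,\|\omega\|^2\}\le\frac{5\|\omega\|^2}{1+\|\omega\|^2}.$$

We bound the last ratio by the leverage argument familiar from Forster and Warmuth (2002). Let $P$ be the projection onto the column space of the matrix with rows $\psi(x),\psi(x_1),\dots,\psi(x_{m'})$, indexed from zero. Then $1-P_{00}$ is the supremum of $u_0^2/\|u\|^2$ over nonzero $u$ orthogonal to that space, or zero if there is no such $u$. This supremum equals $1/(1+\|\omega\|^2)$.

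By exchangeability, $\mathbb EP_{00}\le r/(m'+1)\le2r/m$. Hence $\mathbb E(\hat h_\psi-\bar h)^2\le10r/m$. By (1), the policy $\pi_\psi=\operatorname{sign}\hat h_\psi$ has expected regret at most $2\sqrt{10r/m}$.

Among the policies $\pi_\psi$, select the one with the largest average of $\pi_\psi(x_i)h(x_i,\xi_i)$ on the remaining samples. The maximal form of Hoeffding's inequality bounds the additional expected regret by $2\sqrt{\ln|\Psi|/m}$. Thus
$$\beta_m\le7\sqrt{(r+\ln|\Psi|)/m}.$$
Theorem 2(ii) applies with $\alpha=2$ and $\Lambda=50(r+\ln|\Psi|)$. ∎

**Proof of Proposition 1.** The model is indexed by $\sigma\in\{\pm1\}^{N\times N}$, and the context $x=(i,j)$ is uniform on $\{1,\dots,N\}^2$. Given $x$, the outcome is $\xi=(a,Y)$ with independent components. The index $a$ is uniform on $\{i,N+j\}$. The sign matrix $Y$ is uniform subject to $Y_{ij}=\sigma_{ij}$.

(i) For an unconstrained uniform sign matrix $Y'$, put
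$$h_a^0=\mathbb E\,h(a,Y'),\qquad h_a^{ij}=\mathbb E[h(a,Y')Y'_{ij}].$$
Then
$$\bar h(i,j)=\tfrac12(h_i^0+h_{N+j}^0)+\tfrac12\sigma_{ij}(h_i^{ij}+h_{N+j}^{ij}).$$
Bessel's inequality gives $\sum_{i,j}(h_a^{ij})^2\le1$ for each $a$. The second term therefore has mean square at most $1/N$ over contexts. The first term does not depend on $\sigma$. By (1), its sign is a policy with regret at most $2/\sqrt N$.

(ii) Let $e_1,\dots,e_{2N}$ be the standard basis, and put $v_{kl}=(e_k+e_{N+l})/\sqrt2$. On $S=\{(u,t):\|u\|\le1,\ |t|\le1\}$, define
$$c\big((u,t),(a,Y)\big)=-\sqrt2\,u_a+\max_{k,l}\big\{\langle u,v_{kl}\rangle+tY_{kl}/4\big\}.$$
This cost is convex, with $L\le3$ and $D=\sqrt2$.

At context $(i,j)$, the first term has mean $-\langle u,v_{ij}\rangle$. Choosing $(k,l)=(i,j)$ in the maximum shows that the expected cost is at least $t\sigma_{ij}/4$. At $(u,t)=(v_{ij},-\sigma_{ij})$ the maximum equals $3/4$, because $\langle v_{ij},v_{kl}\rangle\le1/2$ for every other pair. The expected cost there is $-1/4$. So the regret at $(i,j)$ is at least $(1+t\sigma_{ij})/4$.

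Draw $\sigma$ uniformly. With probability at least $1-n/N^2\ge1/2$, the test context is absent from the sample. In that case $\sigma_{ij}$ is independent of the learner's decision. The expected regret is therefore at least $1/8$. ∎

## Appendix C. Proofs for Sections 4 and 5

**Proof of Proposition 2.** The dimension $N_k$ of the ledger satisfies $N_0=1$ and $N_k=2N_{k-1}+d+1$, so $N_k\le(d+2)2^k$. A node of height $k$ calls $\mathcal B$ at most $O(\ell N_k^2)$ times. Summing over nodes and scales gives $O(\ell^2d^24^\ell)$ calls. This is $O(d^2n^2)$, because (3) implies $n\ge\ell2^\ell$.

To evaluate $\hat\pi(x)$, replay the recursion at $x$ using the stored policies. There are $O(\ell2^\ell)=O(n)$ nodes over all scales. Each leaf needs one projection, and each other node needs two problems of the form (2). ∎

**Proof of Proposition 3.** The function $\mathcal L$ is nonnegative, convex and continuous, so a minimizer exists. For $t\in[0,1]$, put $f_t=\hat f+t(f^*-\hat f)\in\mathcal H$ and
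$$u_t(x)=c^\rho(\pi(x),x)-c^\rho\big(w_\rho(f_t(x),x),x\big).$$
Then $\mathcal L(f_t)=\mathbb E\langle f_t,u_t\rangle$ and $\mathcal L(\hat f)\ge\mathbb E\langle\hat f,u_t\rangle$. Hence
$$0\le\mathcal L(f_t)-\mathcal L(\hat f)\le t\,\mathbb E\langle f^*-\hat f,u_t\rangle .$$

The oracle $w_\rho(q,x)$ is continuous in $q$, since it is the unique minimizer of a continuous function on a compact set. Divide by $t$ and let $t\downarrow0$. Dominated convergence gives
$$\mathbb E\langle f^*,u_0\rangle\ge\mathbb E\langle\hat f,u_0\rangle=\mathcal L(\hat f)\ge0 .$$
So the plug-in policy has expected regularized cost no larger than that of $\pi$. The regularizer takes values in $[0,\rho/2]$, which proves the claim. ∎

**Proof of Theorem 3.** Identify the scenarios with pairs $(u,y)\in\{1,\dots,K/2\}\times\{\pm1\}$. Draw a uniform coordinate $j\in\{1,\dots,p\}$ and independent uniform signs $\sigma_u$. Define
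$$\chi(u,y)=\sigma_uy,\qquad f^*_{(u,y)}(x)=\frac{1+\chi(u,y)x_j}K,\qquad h=\frac{2\chi-1}3 .$$
Then $f^*\in\mathcal H_{\rm lin}$ and $|h|\le1$. It suffices to bound the regret averaged over $(j,\sigma)$.

The $i$th observed outcome is $(U_i,Y_i)$, where $U_i$ is uniform and $Y_i=\sigma_{U_i}x_{ij}$. Let $E$ be the event that the $U_i$ are distinct. Its probability is at least $1-n^2/K\ge1/2$. Condition on $E$ from now on.

The $Y_i$ are then independent uniform signs, independent of $j$, the $U_i$ and the contexts. Hence $j$ is independent of the sample, the estimator's randomness and the test context $x$. Given all of these and $j$, we have $\sigma_{U_i}=Y_ix_{ij}$, and the remaining signs are uniform. The conditional mean of $V=\langle\hat f(x),\chi\rangle$ is therefore $\sum_i\omega_ix_{ij}$, where
$$\omega_i=Y_i\big(\hat f_{(U_i,1)}(x)-\hat f_{(U_i,-1)}(x)\big).$$
These weights do not depend on $j$, and $\sum_i|\omega_i|\le1$. Averaging over $j$ and applying the maximal form of Hoeffding's inequality,
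$$\mathbb E\big[V\,\mathbf 1\{x_j=1\}\big]\le\mathbb E\max_{i\le n}\Big|\frac1p\sum_{l:\,x_l=1}x_{il}\Big|\le\sqrt{\frac{2\ln(2n)}p}\le\frac18 .$$
Thus $\mathbb E[V\mid x_j=1]\le1/4$. Since $1+V\ge0$, Markov's inequality gives
$$\Pr(V<1/2\mid x_j=1)\ge1/6 .$$

When $V<1/2$, the estimated payoff $(2V-1)/3$ is negative, so the ETO decision is negative for every $\rho\ge0$. When $x_j=1$, the true conditional payoff is $1/3$, so a negative decision has regret at least $1/3$. Restoring the probability of $E$, the expected regret is at least
$$\tfrac12\cdot\tfrac12\cdot\tfrac16\cdot\tfrac13=\tfrac1{72}.\qquad∎$$
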